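\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath,mathtools,booktabs,listings}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\AST}{\mathsf{AST}}
\newcommand{\PAST}{\mathsf{PAST}}
\newcommand{\BAST}{\mathsf{BAST}}
\newcommand{\Det}{\mathsf{Det}}
\newcommand{\Rand}{\mathsf{Rand}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\CK}{\omega_1^{\mathsf{CK}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\AtEndPreamble{\theoremstyle{acmdefinition}\newtheorem{remark}[theorem]{Remark}}

\title{Beyond Almost-Sure Termination -- Two Dichotomies and a Proof Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For programs with bounded nondeterminism and discrete probabilistic choice,
almost-sure termination ($\AST$) is $\Pi^0_2$-complete, whereas finite expected
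runtime under every deterministic scheduler ($\PAST$) is $\Pi^1_1$-complete.
We determine which notions of termination suffer this jump. A \emph{notion} is
any class of almost surely finite runtime distributions that contains the
geometric distribution and is closed under eventual domination, linear
slowdown, and sums of independent runtimes. We classify the Borel notions.

Under deterministic schedulers, every Borel notion other than $\AST$ is
$\Pi^1_1$-complete. In general this holds relative to an oracle. It holds
outright for notions with a $\Pi^0_3$ definition, which include finite moments
and exponential and polynomial tails.

Under randomized schedulers, the answer depends on whether the notion has a
\emph{threshold}: a vanishing tail that it rejects although it accepts every
asymptotically smaller one. Without a threshold, verification is no more
complex than the definition of the notion. With one, it is $\Pi^1_1$-complete
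relative to an oracle, and outright for the bounds $o(n^{-a})$ with rational
$a>0$. Thus the tail bound $o(1/n)$ is $\Pi^1_1$-complete, although it lies
between finite expectation and $O(1/n)$, which are both $\Sigma^0_2$-complete.

For convex notions, such as moment conditions and big-$O$ polynomial tails, we
also give a sound and complete proof rule for deterministic schedulers. It
applies to programs without any normal form.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A probabilistic program can have infinite executions and still stop with
probability one. To say that it terminates is therefore to say something about
the \emph{tail} $t(n)=\Pr(T>n)$ of its runtime $T$. Almost-sure termination
($\AST$) asks that $t(n)\to0$. Positive almost-sure termination ($\PAST$) asks
that $\sum_n t(n)$, the expected runtime, be finite~\cite{BG05}. Other
requirements in use are finite higher moments~\cite{KUH19} and exponentially or
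polynomially decreasing tails~\cite{CFNH16,FC19}. If the program also makes
nondeterministic choices, the requirement is imposed under every scheduler.

Majumdar and Sathiyanarayana~\cite{MS24} discovered that nondeterminism affects
these requirements very unequally. With bounded nondeterminism, $\AST$ remains
$\Pi^0_2$-complete. Having one bound on the expected runtime for all schedulers
($\BAST$) is $\Sigma^0_2$-complete. But $\PAST$ leaves the arithmetical
hierarchy: it is $\Pi^1_1$-complete, and proving it takes ordinals up to the
Church--Kleene ordinal $\CK$.

Their theorem raises two questions. First, is the expected value to blame? Some
other strengthening of $\AST$ might avoid the jump. Second, is the scheduler
model to blame? Their schedulers are deterministic. If schedulers may toss
coins, then $\PAST$ becomes $\BAST$ and the jump disappears, so one might expect
randomization to remove it for every requirement.

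We answer both questions by a classification. A \emph{notion of termination} is
a set $\cC$ of vanishing tails that accepts the loop ``toss a coin until it
shows heads'' and satisfies the closure conditions listed in the abstract. We
write $\Det(\cC)$ and $\Rand(\cC)$ for the sets of programs whose tail lies in
$\cC$ under all deterministic and all randomized schedulers, respectively.

The first dichotomy says that $\PAST$ is the typical case and $\AST$ the only
exception. If a notion with a $\forall\exists\forall$ (that is, $\Pi^0_3$)
definition rejects even one vanishing tail, then $\Det(\cC)$ is
$\Pi^1_1$-complete. The same holds for every Borel notion, relative to an
oracle.

The second dichotomy says that randomization helps for some notions and not for
others, and it identifies them. By a classical theorem of Abel, there is no
slowest divergent series: if $\sum t(n)=\infty$, then $\sum s(n)=\infty$ for
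some $s=o(t)$. A \emph{threshold} of $\cC$ is a counterexample to the analogous
statement for $\cC$, namely a vanishing tail $t\notin\cC$ such that every
$s=o(t)$ is in $\cC$. Thresholds turn out to be the only source of hardness.
Table~\ref{tab:main} shows the consequences for familiar notions.

\begin{table}[t]
\caption{Instances of the classification, for rational $a>0$. No entry uses an
oracle. The last row and the case $a=1$ of the third row were
known~\cite{KKM19,MS24}.}
\label{tab:main}
\small
\begin{tabular}{llll}
\toprule
Notion $\cC$ & Definition & $\Det(\cC)$ & $\Rand(\cC)$\\
\midrule
exponential tail & $\Sigma^0_2$ & $\Pi^1_1$-complete & $\Sigma^0_2$-complete\\
all moments finite & $\Pi^0_3$ & $\Pi^1_1$-complete & in $\Pi^0_3$\\
$\mathbb E[T^a]<\infty$ & $\Sigma^0_2$ & $\Pi^1_1$-complete & $\Sigma^0_2$-complete\\
$\Pr(T>n)=o(n^{-a})$ & $\Pi^0_3$ & $\Pi^1_1$-complete & $\Pi^1_1$-complete\\
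$\Pr(T>n)=O(n^{-a})$ & $\Sigma^0_2$ & $\Pi^1_1$-complete & $\Sigma^0_2$-complete\\
$\mathbb E[\log(1+T)]<\infty$ & $\Sigma^0_2$ & $\Pi^1_1$-complete & $\Sigma^0_2$-complete\\
$\Pr(T>n)\to0$ & $\Pi^0_2$ & $\Pi^0_2$-complete & $\Pi^0_2$-complete\\
\bottomrule
\end{tabular}
\end{table}

The difficulty is that a notion comes with no norm, moment or rate to compute
with. We extract what we need by Baire category. For the lower bounds, category
tells us how long a program must stall in order to violate the notion. For the
upper bound, we show that two suitably chosen generic schedulers together
dominate everything asymptotically smaller than the tail of a given scheduler.
In the absence of a threshold, this replaces the quantifier over all schedulers
by a category quantifier, which does not raise complexity.

Our results are the following.
\begin{enumerate}
\item For every $\Pi^0_3$ notion other than $\AST$, the set $\Det(\cC)$ is
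$\Pi^1_1$-complete. For every Borel notion other than $\AST$, this holds
relative to all sufficiently strong oracles (Theorem~\ref{thm:det}).
\item If a Borel notion has no threshold, $\Rand(\cC)$ is no more complex than
$\cC$. If it has one, $\Rand(\cC)$ is $\Pi^1_1$-complete relative to an oracle.
The oracle is unnecessary when $\cC$ is $\Pi^0_3$ and a threshold can be
generated in real time (Theorem~\ref{thm:rand}).
\item For $\Pi^0_3$ notions other than $\AST$ that accept the tail
$e^{-\sqrt n}$, such as finite expected runtime, hardness needs no
nondeterministic choice. One coin of unknown bias suffices
(Theorem~\ref{thm:bias}).
\item For every convex notion, one proof rule based on an ordinal rank and
supermartingales is sound and complete for $\Det(\cC)$ on all programs
(Theorems~\ref{thm:sound} and~\ref{thm:complete}).
\end{enumerate}

\section{A Daredevil: Randomizing the Scheduler Does Not Always Help}
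\label{sec:example}

We illustrate the role of thresholds on a streamlined version of the reduction
of~\cite{MS24}. Let $M$ be a nondeterministic machine that runs forever and
sometimes emits a \emph{signal}. It is $\Pi^1_1$-complete to decide whether
every run of $M$ signals only finitely often. Consider this program.

\begin{lstlisting}
y := 1
while (True):
    skip $\oplus_{1/2}$ exit
    y := 2 * y
    run one instruction of M      # the scheduler resolves M's choices
    if (M signalled): wait for y steps
\end{lstlisting}

The daredevil survives $j$ tosses with probability $2^{-j}$, and a wait at that
point lasts at least $2^j$ steps. Each signal therefore adds at least $1$ to the
expected runtime. After the last signal, if there is one, the tail decreases
exponentially. So the program is $\PAST$ exactly when every run of $M$ signals
finitely often.

Randomization breaks this equivalence. Suppose that $M$ lets the scheduler count
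up to a number $k$ and then signals $k$ times. A scheduler that draws $k$ from a
distribution with infinite mean causes an infinite expected runtime.

Now ask instead whether $n\Pr(T>n)\to0$. This is the condition under which
averages of independent runtimes obey the weak law of large numbers with
suitable centering, just as a finite mean is the condition for the strong
law~\cite{Feller}. The first $j$ iterations take $O(2^j)$ steps, so
$n\Pr(T>n)$ is bounded by a constant independent of the scheduler. If all runs
of $M$ signal finitely often, it tends to $0$ under each deterministic
scheduler. By dominated convergence, it then tends to $0$ under each randomized
scheduler too. If some run signals infinitely often, then
$2^j\Pr(T>2^j)\ge1$ for infinitely many $j$ under the scheduler that follows
this run. Hence the hardness of $o(1/n)$ survives randomization.

The argument worked because the program stays below the envelope $1/n$, up to a
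constant. This envelope is rejected, but everything asymptotically smaller is
accepted. We shall see that such an envelope is necessary for hardness under
randomized schedulers.

\section{Probabilistic Programs and Notions of Termination}
\label{sec:prelims}

\subsection{Program Model}

We use the language $\mathsf{pGCL}$ with the small-step semantics
of~\cite{MS24}. It has rational variables, assignments, sequencing, loops,
binary nondeterministic choice, and binary probabilistic choice $\oplus_p$.
Expressions are built from rational constants, $+$, $-$, $\times$ and
comparisons, and are evaluated within one step. We freely use the derived
statements \texttt{if}, \texttt{skip} and \texttt{exit}.

The states of a program form a computable graph. A nonterminal state is either
\emph{probabilistic}, with two outgoing edges of positive rational probability,
or \emph{controlled}, with one or two outgoing edges. A loop-free fragment takes
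a bounded number of steps. One instruction of a fixed counter machine can be
simulated by such a fragment. A \emph{program with oracle} $Z\subseteq\NN$ may
also test, in one step, whether a value belongs to $Z$.

\begin{definition}[Schedulers]
A \emph{history} is a finite word that records the directions taken at earlier
probabilistic and nondeterministic choices. A \emph{deterministic scheduler} $f$
maps each history to a direction, left or right. A \emph{randomized scheduler}
$\mu$ is a Borel probability measure on the Cantor space of deterministic
schedulers. With $T$ the number of steps until termination, we put
\[
t_{P,f}(n)=\Pr\nolimits_f(T>n),\qquad t_{P,\mu}(n)=\int t_{P,f}(n)\,d\mu(f).
\]
\end{definition}

A scheduler that tosses private coins as it goes is a randomized scheduler in
this sense, since it can toss them all in advance. The number $t_{P,f}(n)$ is
rational. It can be computed from $P$, $n$, and the values of $f$ on histories
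of length less than $n$.

\subsection{Notions of Termination}

A \emph{tail} is a nonincreasing function $t:\NN\to[0,1]$. The set $\cT$ of
tails is compact in the product topology. Let $\cT_0$ be the set of tails with
limit $0$. We write $s=o(t)$ if, for each $\varepsilon>0$, we have
$s(n)\le\varepsilon t(n)$ for all large $n$. The truncation $t|_N$ agrees with
$t$ below $N$ and is $0$ from $N$ on.

\begin{definition}[Notion of termination]
A \emph{notion} is a set $\cC\subseteq\cT_0$ such that:
\begin{itemize}
\item[(N1)] the tail $2^{-n}$ is in $\cC$;
\item[(N2)] if $t,u\in\cC$, $s\in\cT$, and for some integer $c\ge1$ and all
large $n$ we have $s(n)\le c\,\bigl(t(\fl{n/c})+u(\fl{n/c})\bigr)$, then
$s\in\cC$.
\end{itemize}
We define
\[
\Det(\cC)=\{P\mid t_{P,f}\in\cC\text{ for all }f\},\qquad
\Rand(\cC)=\{P\mid t_{P,\mu}\in\cC\text{ for all }\mu\},
\]
and write $\Det^Z(\cC)$ and $\Rand^Z(\cC)$ for programs with oracle $Z$.
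\end{definition}

Condition (N2) is equivalent to closure under eventual domination, linear
slowdown, and sums of independent runtimes. Indeed, the tail of $cT$ is
$t(\fl{n/c})$, and the tail of an independent sum lies between $t+u-tu$ and
$t(\fl{n/2})+u(\fl{n/2})$. Repeated sums supply the constant factor.

Every row of Table~\ref{tab:main} is a notion. For the notion of summable tails,
$\Det(\cC)$ is $\PAST$, and $\Rand(\cC)$ is $\BAST$ (see Lemma~\ref{lem:cert}).
By dominated convergence, $\Det(\cT_0)=\Rand(\cT_0)=\AST$. This set is
$\Pi^0_2$-complete~\cite{KKM19,MS24}.

\begin{definition}[Threshold]
A \emph{threshold} of a notion $\cC$ is a tail $t\in\cT_0\setminus\cC$ such that
every tail $s=o(t)$ belongs to $\cC$.
\end{definition}

For example, $(n+1)^{-a}$ is a threshold of the notion $o(n^{-a})$. Abel's
argument shows that many notions have none.

\begin{lemma}
\label{lem:abel}
A notion that is a countable union of closed sets differs from $\cT_0$ and has
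no threshold. An intersection of notions without thresholds has no threshold.
\end{lemma}
\begin{proof}
Let $\cC=\bigcup_jK_j$ with $K_j$ closed. By compactness, the downward closure
of $K_j$ in $\cT$ is closed, and by (N2) it lies in $\cC$. So we may assume that
each $K_j$ is downward closed. Take any $t\in\cT\setminus\cC$. Then
$2^{-j}t\notin K_j$, so there are $0=N_{-1}<N_0<N_1<\cdots$ with
$2^{-j}t|_{N_j}\notin K_j$. Put $s(n)=2^{-j}t(n)$ for $N_{j-1}\le n<N_j$. The
tail $s$ vanishes, is $o(t)$, and dominates every $2^{-j}t|_{N_j}$. Hence
$s\notin\cC$. This excludes thresholds, and the choice $t=1$ gives
$\cC\ne\cT_0$.

A threshold of an intersection is a threshold of each member that rejects it,
which proves the second claim.
\end{proof}

Our reductions produce tails of a special shape. For $B\subseteq\NN$, let
\[
g_B(n)=2^{-|B\cap[0,n)|}.
\]
This is the probability of surviving $n$ rounds when the statement
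$\mathtt{skip}\oplus_{1/2}\mathtt{exit}$, which we call a \emph{toss}, is
executed exactly in the rounds that belong to $B$.

\begin{lemma}
\label{lem:dyadic}
Let $t$ be a threshold of $\cC$. Define $A\subseteq\NN$ recursively by putting
$n\in A$ iff $t(n)\le g_A(n)/2$. Then $g_A$ is a threshold of $\cC$.
\end{lemma}
\begin{proof}
By induction, $g_A\ge t$, so $g_A\notin\cC$. Fix $n$ and let $m=\fl{n/2}$. If
$[m,n)\subseteq A$, then $g_A(n)\le2^{-m}$. Otherwise some $i\in[m,n)$ is
outside $A$, and $g_A(n)\le g_A(i)<2t(i)\le2t(m)$. Thus
$g_A(n)\le2t(m)+2^{-m}$, and $g_A$ vanishes.

Let $s=o(g_A)$, and put $\varepsilon_n=\sup_{i\ge n}s(i)/g_A(i)$, which
decreases to $0$. The tail $s'(n)=\min(1,\varepsilon_n)\,t(n)$ is $o(t)$, so it
is in $\cC$. For large $n$ we have $s(n)\le2s'(\fl{n/2})+2^{-\fl{n/2}}$. Hence
$s\in\cC$.
\end{proof}

We call a threshold $g_A$ \emph{real-time} if some deterministic loop-free
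fragment, run once per round on its own variables, decides in round $n$ whether
$n\in A$. For positive integers $u,v$, the notion $o(n^{-u/v})$ has a real-time
threshold. Apply Lemma~\ref{lem:dyadic} to $(n+1)^{-u/v}$, store $y=1/g_A(n)$,
and test $(2y)^v\le(n+1)^u$.

\subsection{Recursion-Theoretic Preliminaries}

We use the lightface hierarchies on $\NN$, $2^\NN$, $\NN^\NN$ and
$\cT$~\cite{Rogers,Moschovakis}. A set is $\Sigma^0_1$ if it is a computably
enumerable union of basic open sets. Complements and number quantifiers give the
classes $\Sigma^0_m$ and $\Pi^0_m$. For instance, the formula
$\forall i\,\exists j\,\forall n\ge j:\ n\,t(n)\le2^{-i}$ shows that $o(1/n)$ is
$\Pi^0_3$. These classes, and also $\Delta^1_1$ and $\Pi^1_1$, are closed under
computable preimages. Every Borel set is $\Delta^1_1(Z)$ for some oracle $Z$.
Completeness refers to computable many-one reductions.

The next lemma is standard; see Harel~\cite{Harel86}.

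\begin{lemma}
\label{lem:signals}
For each $\Pi^1_1$ set $S\subseteq\NN$, one can compute from $e$ a nonhalting
counter machine $M_e$ with binary nondeterministic choice such that $e\in S$ iff
every run of $M_e$ signals only finitely often. This relativizes to any oracle.
\end{lemma}
\begin{proof}
By Kleene's normal form, there are uniformly decidable subtrees of $\NN^*$ such
that $e\in S$ iff the $e$-th tree is well-founded. The machine $M_e$ stores a
sequence, initially empty. It counts upwards until it nondeterministically
stops, appends the count, and tests membership in the tree. On success it
signals and repeats. On failure it idles forever.
\end{proof}

For a finite word $u$, let $[u]$ be the set of its infinite extensions. Borel
sets have the Baire property, so a nonmeager Borel set is comeager in some
$[u]$~\cite{Kechris95}. We also use the following classical
fact~\cite{Kechris73,Moschovakis}.

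\begin{lemma}[Category quantifiers]
\label{lem:category}
Let $G\subseteq\NN\times\NN^\NN$ have sections $G_e$. If $G$ is $\Sigma^0_m$, so
is the relation ``$G_e$ is nonmeager in $[u]$''. If $G$ is $\Pi^0_m$, so is the
relation ``$G_e$ is comeager in $[u]$''. If $G$ is $\Delta^1_1$, so are both
relations. This relativizes to any oracle.
\end{lemma}

At the finite levels this is a short induction. An open set is nonmeager in
$[u]$ iff it meets $[u]$. The second claim follows from the first by taking
complements. A countable union of Borel sets is nonmeager in $[u]$ iff one of
its members is comeager in some $[v]\subseteq[u]$.

\section{The Complexity of Borel Notions}
\label{sec:complexity}

We now state the two dichotomies.

\begin{theorem}[Deterministic schedulers]
\label{thm:det}
Let $\cC\ne\cT_0$ be a Borel notion.
\begin{enumerate}
\item If $\cC$ is $\Pi^0_3$, then $\Det(\cC)$ is $\Pi^1_1$-complete.
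\item There is a set $Z_0$ such that $\Det^Z(\cC)$ is $\Pi^1_1(Z)$-complete for
every oracle $Z$ that computes $Z_0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Randomized schedulers]
\label{thm:rand}
Let $\cC\ne\cT_0$ be a Borel notion.
\begin{enumerate}
\item Suppose that $\cC$ has no threshold. Let $\Gamma$ be $\Sigma^0_m$,
$\Pi^0_m$ or $\Delta^1_1$. If $\cC$ is in $\Gamma$, then so is $\Rand(\cC)$.
This also holds relative to every oracle.
\item Suppose that $\cC$ has a threshold. Then there is an oracle $Z$ such that
$\cC$ is $\Delta^1_1(Z)$ and $\Rand^Z(\cC)$ is $\Pi^1_1(Z)$-complete. If $\cC$
is $\Pi^0_3$ and has a real-time threshold, then $\Rand(\cC)$ is
$\Pi^1_1$-complete.
\end{enumerate}
\end{theorem}

The two cases exclude each other in a strong sense. A Borel notion has a
threshold iff there is an oracle $Z$ such that $\cC$ is $\Delta^1_1(Z)$ and
$\Rand^Z(\cC)$ is not.

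\begin{remark}[Oracles are needed for general Borel notions]
A Borel notion can be too close to $\AST$ for ordinary programs to notice the
difference. List the $\AST$ programs as $P_0,P_1,\dots$. By Dini's theorem, each
$u_e=\sup_ft_{P_e,f}$ vanishes. Choose $0=n_0<n_1<\cdots$ with
$n_{k+1}\ge2n_k+2$ and $u_e(n_k)\le4^{-k}$ for $e<k$. Let $g=2^{-k}$ on
$[n_k,n_{k+1})$. Since $g(\fl{n/2})\le2g(n)$, the set $\cC=\{s\mid s=o(g)\}$ is
a Borel notion, and $g$ is a threshold. Yet $\Det(\cC)=\Rand(\cC)=\AST$.
\end{remark}

\subsection{Upper Bounds}

The map $(P,f)\mapsto t_{P,f}$ is computable. So is $(P,\mu)\mapsto t_{P,\mu}$,
where $\mu$ is coded by its values on basic clopen sets, and being such a code
is an arithmetical condition. Hence $\Det(\cC)$ and $\Rand(\cC)$ are $\Pi^1_1$
whenever $\cC$ is $\Delta^1_1$, and likewise relative to any oracle. This gives
the membership half of all the completeness claims above.

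To prove Theorem~\ref{thm:rand}(1), we introduce a Baire space of schedulers.
Call a deterministic scheduler \emph{simple} if it goes left on all but finitely
many histories. Let $\nu_0,\nu_1,\dots$ be an effective list of all finite
mixtures of simple schedulers with rational weights. For all $P$, $\mu$ and $N$,
there is an $i$ such that
\begin{equation}
\label{eq:dense}
t_{P,\nu_i}(n)\ge\tfrac12\,t_{P,\mu}(n)\qquad\text{for all }n<N.
\end{equation}
To see this, group the deterministic schedulers by their values on histories of
length less than $N$. There are finitely many groups. Pick a simple scheduler in
each, and give these rational weights that sum to $1$ and are at least half the
$\mu$-measures of their groups.

For $\alpha\in\NN^\NN$, define
\[
\mu_\alpha=\sum_{j\ge0}2^{-j-1}\nu_{\alpha(j)},\qquad
G_P=\{\alpha\in\NN^\NN\mid t_{P,\mu_\alpha}\in\cC\}.
\]

\begin{lemma}[Two generic schedulers suffice]
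\label{lem:generic}
Let $\cC$ be a Borel notion, and suppose that $G_P$ is nonmeager. Then, for
every randomized scheduler $\mu$, every tail $s=o(t_{P,\mu})$ belongs to $\cC$.
\end{lemma}
\begin{proof}
Since $G_P$ is Borel, there are a word $u$ and open sets
$U_0\supseteq U_1\supseteq\cdots$, each dense in $[u]$, with
$[u]\cap\bigcap_kU_k\subseteq G_P$. Write $t=t_{P,\mu}$. Choose a strictly
increasing function $N$ such that
\[
s(n)\le2^{-\ell-2}\,t(n)\qquad\text{whenever }n\ge N(\ell).
\]

We build two elements of $G_P$ in alternation. While one is extended to meet the
next dense set, the other takes care of dominating $s$. Put $w_0=w_1=u$. Given
$w_k$ and $w_{k+1}$, use \eqref{eq:dense} to pick $i_k$ with
$t_{P,\nu_{i_k}}(n)\ge t(n)/2$ for all $n<N(|w_{k+1}|)$. Let $w_{k+2}$ be an
extension of the word $w_ki_k$ that is longer than $w_{k+1}$ and satisfies
$[w_{k+2}]\subseteq U_k$. The limits $\alpha=\bigcup_kw_{2k}$ and
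$\beta=\bigcup_kw_{2k+1}$ lie in $[u]$ and in every $U_k$. So both are in $G_P$.

Take $n\ge N(|u|)$, and choose $k$ with $N(|w_k|)\le n<N(|w_{k+1}|)$. One of
$\alpha,\beta$ has the entry $i_k$ at position $|w_k|$. Therefore
\[
t_{P,\mu_\alpha}(n)+t_{P,\mu_\beta}(n)
\ \ge\ 2^{-|w_k|-1}\,t_{P,\nu_{i_k}}(n)
\ \ge\ 2^{-|w_k|-2}\,t(n)\ \ge\ s(n).
\]
By (N2), $s\in\cC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}(1)]
If $P\in\Rand(\cC)$, then $G_P=\NN^\NN$. Conversely, let $G_P$ be nonmeager, and
let $t=t_{P,\mu}$ for some $\mu$. If $t$ did not vanish, every vanishing tail
would be $o(t)$, and Lemma~\ref{lem:generic} would give $\cC=\cT_0$. So $t$
vanishes, and every $s=o(t)$ is in $\cC$. As $t$ is not a threshold, $t\in\cC$.
We have shown that
\[
P\in\Rand(\cC)\iff G_P\text{ is nonmeager}\iff G_P\text{ is comeager}.
\]
The map $(P,\alpha)\mapsto t_{P,\mu_\alpha}$ is computable, so the relation
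$\alpha\in G_P$ is in $\Gamma$. Lemma~\ref{lem:category} now puts $\Rand(\cC)$
in $\Gamma$. Every step relativizes.
\end{proof}

\subsection{Lower Bounds: How Long to Stall}

The waiting time in Section~\ref{sec:example} was read off from the definition
of the expected value. For an arbitrary notion, we obtain it from the block
argument of Jalali-Naini and Talagrand~\cite{JN76,Talagrand80}. We include the
proof because we need an effective version. Subsets of $\NN$ are identified with
points of $2^\NN$.

\begin{lemma}[Blocks]
\label{lem:blocks}
Let $\cJ\subseteq2^\NN$ be Borel, not comeager, and closed under subsets and
finite changes. There is a function $H$ with $H(m)>m$ such that no member of
$\cJ$ includes $[m,H(m))$ for infinitely many $m$. If $\cJ$ is $\Pi^0_3$, then
$H$ can be chosen computable.
\end{lemma}
\begin{proof}
By the Baire property, there are a word $u$ and closed sets
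$F_0\subseteq F_1\subseteq\cdots$ that are nowhere dense in $[u]$ and cover
$\cJ\cap[u]$. In the $\Pi^0_3$ case they can be chosen uniformly $\Pi^0_1$, as
follows. Write $\cJ=\bigcap_i\bigcup_jF_{ij}$ with $F_{ij}$ uniformly $\Pi^0_1$,
and fix an $i$ for which $\bigcup_jF_{ij}$ is not comeager. The union of the
interiors of the sets $F_{ij}$ is then not dense, so it misses some $[u]$. Take
$F_j=F_{i0}\cup\dots\cup F_{ij}$.

For each $m\ge|u|$ and each word $v$ of length $m$ extending $u$, pick a proper
extension $v^*$ with $[v^*]\cap F_m=\emptyset$. In the $\Pi^0_3$ case, we find
one by enumerating the complement of $F_m$. Let $H(m)$ be the largest of the
lengths $|v^*|$. For $m<|u|$, let $H(m)=m+1$.

Suppose that $X\in\cJ$ includes infinitely many blocks. Choose disjoint ones
that start at $|u|\le m_1<m_2<\cdots$. Build $Y\in[u]$ by starting with $u$ and,
for each $k$, padding with zeros to a word $v$ of length $m_k$ and then passing
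to $v^*$. Then $Y\subseteq X\cup[0,|u|)$, so $Y\in\cJ$. But $Y$ avoids every
$F_{m_k}$, and hence every $F_j$. This is a contradiction.
\end{proof}

The first application shows that every Borel notion except $\AST$ limits how
long a program may repeatedly go without risking termination.

\begin{lemma}
\label{lem:gap}
Let $\cC\ne\cT_0$ be a Borel notion. There is a function $H$ such that
$g_B\notin\cC$ whenever $B\cap[m,H(m))=\emptyset$ for infinitely many $m$. If
$\cC$ is $\Pi^0_3$, then $H$ can be chosen computable.
\end{lemma}
\begin{proof}
Let $\cJ=\{X\mid g_{\NN\setminus X}\in\cC\}$. This is a computable preimage of
$\cC$, and by (N2) it is closed under subsets and finite changes. By
Lemma~\ref{lem:blocks}, it suffices to show that $\cJ$ is not comeager.

Suppose it is. Then there are dense open sets $U_0\supseteq U_1\supseteq\cdots$
such that $g_B\in\cC$ for all $B\in\bigcap_kU_k$. Let $t\in\cT_0$. We build
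$B,B'\in\bigcap_kU_k$ with $t\le g_B+g_{B'}$. This gives $t\in\cC$ and
contradicts $\cC\ne\cT_0$.

Write $\#b$ for the number of ones in a word $b$. At stage $k$ we have prefixes
of the two sets, of a common length $\ell$. One of them, say $b'$, satisfies
$2^{-\#b'}\ge t(\ell)$. This holds initially for the empty words. Extend the
other prefix $b$ so that $[b]\subseteq U_k$. Then pad both words with zeros to a
length $\ell'>\ell$ with $t(\ell')\le2^{-\#b}$. On $[\ell,\ell']$ the tail of
the set extending $b'$ equals $2^{-\#b'}$, so it dominates $t$ there. The next
stage proceeds with the roles exchanged.
\end{proof}

The second application shows that following a rejected tail on infinitely many
long blocks is enough to be rejected.

\begin{lemma}
\label{lem:follow}
Let $\cC$ be a Borel notion and $g_A\in\cT_0\setminus\cC$. There is a function
$H$ such that a tail $s$ is outside $\cC$ whenever $s\ge g_A$ on $[m,H(m))$ for
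infinitely many $m$. If $\cC$ is $\Pi^0_3$ and $A$ is computable, then $H$ can
be chosen computable.
\end{lemma}
\begin{proof}
For $X\subseteq\NN$, put $s_X(n)=\sup\{g_A(i)\mid i\in X,\ i\ge n\}$, with
$\sup\emptyset=0$. Since $g_A$ vanishes, $X\mapsto s_X$ is continuous, and it is
computable if $A$ is. The set $\cJ=\{X\mid s_X\in\cC\}$ is closed under subsets
and finite changes. It never contains both a set and its complement, because
$g_A\le s_X+s_{\NN\setminus X}$. Complementation is a homeomorphism, so $\cJ$ is
not comeager. Take $H$ from Lemma~\ref{lem:blocks}. If $s\ge g_A$ on a union $X$
of infinitely many blocks, then $X\notin\cJ$, and $s\ge s_X$ by monotonicity.
Hence $s\notin\cC$.
\end{proof}

\subsection{Lower Bounds: Reduction}

Fix a $\Pi^1_1$ set $S$ and the machines $M_e$ of Lemma~\ref{lem:signals}. Both
reductions map $e$ to the following program $P_e$. They differ only in the
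deterministic loop-free fragment \texttt{pace}.

\begin{lstlisting}
n := 0
while (True):                        # round n
    signal := run one instruction of $M_e$
    toss := pace(signal)
    if (toss): skip $\oplus_{1/2}$ exit
    n := n + 1
\end{lstlisting}

Under a deterministic scheduler $f$, this program has exactly one infinite
execution. It follows a run of $M_e$, and every run of $M_e$ arises from some
$f$. Let $B(f)$ be the set of rounds in which that execution tosses. The number
$R$ of completed rounds satisfies $\Pr_f(R\ge n)=g_{B(f)}(n)$. Also,
$R\le T\le c(R+1)$ for an integer $c$ that does not depend on $f$. Thus
\begin{equation}
\label{eq:rounds}
\tfrac12\,g_{B(f)}(n)\ \le\ t_{P_e,f}(n)\ \le\ g_{B(f)}(\fl{n/c}).
\end{equation}

The fragment \texttt{pace} is either \emph{calm} or \emph{stalling}, and it
starts calm. While calm, it requests a toss in every round. A signal received
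while calm starts a stalling phase. Signals received during a phase are ignored.
In both reductions every phase will be finite. So $B(f)$ is cofinite if the run
signals finitely often, and there are infinitely many phases otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\cC$ be $\Pi^0_3$, and take a computable $H$ from Lemma~\ref{lem:gap}. A
phase that starts in round $m$ requests no tosses. In each round it runs one
instruction of a counter machine that computes $H(m)$. It ends once $H(m)$ is
known and $n\ge H(m)$.

If $e\in S$, every $B(f)$ is cofinite. Then $t_{P_e,f}\in\cC$ by
\eqref{eq:rounds}, (N1) and (N2). If $e\notin S$, some $B(f)$ misses infinitely
many blocks $[m,H(m))$. Then $g_{B(f)}\notin\cC$, and $t_{P_e,f}\notin\cC$ by
\eqref{eq:rounds}. Hence $e\in S$ iff $P_e\in\Det(\cC)$.

For a Borel notion, choose $Z_0$ so that $\cC$ is $\Delta^1_1(Z_0)$ and $Z_0$
computes $H$. The same construction works with any oracle that computes $Z_0$.
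\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}(2)]
First let $\cC$ be $\Pi^0_3$, with a real-time threshold $g_A$. The set $A$ is
infinite because $g_A$ vanishes. Its complement is infinite because
$g_A\notin\cC$. Take a computable $H$ from Lemma~\ref{lem:follow}.

The fragment \texttt{pace} now maintains the surplus of tosses
\[
d=|B\cap[0,n)|-|A\cap[0,n)|,\qquad\text{so that}\qquad g_B(n)=2^{-d}g_A(n),
\]
where $B=B(f)$. During a phase it requests a toss iff $n\in A$ and $d=0$. The
surplus never decreases in a calm round. During a phase it decreases by one at
each $n\in A$ until it reaches $0$, and then stays there. Let $m$ be the first
round of the phase that begins with $d=0$. From that round on, the fragment
computes $H(m)$ at one instruction per round. The phase ends once $H(m)$ is
known and $n\ge H(m)$. Thus $g_B\le g_A$ always, and each phase contains a block
$[m,H(m))$ on which $g_B=g_A$.

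If $e\notin S$, some $f$ causes infinitely many phases. By
Lemma~\ref{lem:follow} and \eqref{eq:rounds}, $t_{P_e,f}\notin\cC$, so
$P_e\notin\Rand(\cC)$.

If $e\in S$, every $B(f)$ is cofinite. Since $\NN\setminus A$ is infinite, $d$
tends to infinity. So the ratios $g_{B(f)}(n)/g_A(n)$ are bounded by $1$ and
tend to $0$ for each $f$. Given $\mu$, put $s(n)=\int g_{B(f)}(n)\,d\mu(f)$. By
dominated convergence $s=o(g_A)$, so $s\in\cC$. Integrating \eqref{eq:rounds}
gives $t_{P_e,\mu}(n)\le s(\fl{n/c})$. Hence $P_e\in\Rand(\cC)$.

For an arbitrary Borel notion with a threshold, take $A$ from
Lemma~\ref{lem:dyadic} and $H$ from Lemma~\ref{lem:follow}. Choose $Z$ so that
$\cC$ is $\Delta^1_1(Z)$, $Z$ computes $H$, and $n\in A$ iff $2n\in Z$. Then one
oracle test decides $n\in A$, and the same construction applies.
\end{proof}

\begin{corollary}
For every $\Sigma^0_2$ notion, $\Det(\cC)$ is $\Pi^1_1$-complete and
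$\Rand(\cC)$ is $\Sigma^0_2$-complete. For the notion $o(n^{-a})$ with rational
$a>0$, both sets are $\Pi^1_1$-complete.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:abel} and the two theorems, only $\Sigma^0_2$-hardness is
left. In the proof of Theorem~\ref{thm:det}, replace $M_e$ by a deterministic
machine that signals whenever the $e$-th computably enumerable set acquires a
new element. The resulting program has no nondeterminism. Its tail is in $\cC$
iff that set is finite, which is a $\Sigma^0_2$-complete
condition~\cite{Rogers}.
\end{proof}

The notion ``all moments finite'' is an intersection of $\Sigma^0_2$ notions, so
it has no threshold. This accounts for the remaining row of
Table~\ref{tab:main}.

\subsection{Hardness Without a Scheduler}

Consider programs without nondeterministic choice that have, besides fair coins,
a statement \texttt{flip}. Its calls return independent bits with a fixed but
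unknown mean $\theta$. Let $\Bias(\cC)$ be the set of such programs whose tail
is in $\cC$ for every $\theta\in(0,1)$.

\begin{theorem}
\label{thm:bias}
Let $\cC\ne\cT_0$ be a $\Pi^0_3$ notion that contains the tail $e^{-\sqrt n}$.
Then $\Bias(\cC)$ is $\Pi^1_1$-complete.
\end{theorem}
\begin{proof}
Membership holds because $\Pr(T>n)$ is a computable polynomial in $\theta$. For
hardness, we read the choices of $M_e$ from $\theta$. Assume that each
instruction of $M_e$ consumes one choice bit. Define intervals $I_w$ for binary
words $w$: the empty word gets $[1/3,2/3]$, and $I_{w0},I_{w1}$ are the left and
right thirds of $I_w$. Distinct intervals of level $k$ are at distance at least
$3^{-k-1}$. Each $x\in2^\NN$ determines a point $\theta_x$, and these points
form a Cantor set. Put $n_k=10^{2k+5}$, so that $4n^{-1/4}<3^{-k-1}$ for
$n\ge n_k$.

Modify the program of Theorem~\ref{thm:det} as follows. It calls \texttt{flip}
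once per round. Let $\hat\theta_n$ be the mean of the first $n$ results. It also
keeps a word $w$, initially empty. After the $n$-th flip it does two things.
\begin{itemize}
\item If $n=n_k$ for some $k\ge1$, it appends to $w$ the bit whose interval is
closer to $\hat\theta_n$, and runs one instruction of $M_e$ on that bit. The
machine $M_e$ is not advanced in other rounds.
\item If $n\ge n_1$ and the distance from $\hat\theta_n$ to $I_w$ exceeds
$n^{-1/4}$, it exits.
\end{itemize}
Both are loop-free, since the tests are polynomial inequalities. Let $B(x)$ be
the set of toss rounds when the appended bits are those of $x$. Let $r(n)$ be
the probability of completing $n$ rounds. As in \eqref{eq:rounds}, the tail of
the program is in $\cC$ iff $r$ is. Think of all flips as drawn in advance. By
Hoeffding's inequality, the event $E_n$ that
$|\hat\theta_n-\theta|\le n^{-1/4}$ fails with probability at most
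$2e^{-2\sqrt n}$.

Let $e\in S$, and fix $\theta$. If $n\ge n_1$ rounds are completed and $E_n$
holds, then $\theta$ is within $2n^{-1/4}$ of the current interval $I_w$. For
$\theta$ outside the Cantor set this is impossible for large $n$, so eventually
$r(n)\le2e^{-2\sqrt n}$. For $\theta=\theta_x$ it forces $w$ to be a prefix of
$x$. The tosses are independent of the flips, so
$r(n)\le2e^{-2\sqrt n}+g_{B(x)}(n)$, and $B(x)$ is cofinite. In both cases
$r\in\cC$.

Let $e\notin S$. Take $x$ that produces infinitely many signals, and let
$\theta=\theta_x$. With probability at least $1/2$, all $E_n$ with $n\ge n_1$
hold. In that event the appended bits are those of $x$, and the distance test
never causes an exit. So $r\ge g_{B(x)}/2$, and $r\notin\cC$ by
Lemma~\ref{lem:gap}.
\end{proof}

\section{A Proof Rule for Convex Notions}
\label{sec:rule}

For $\Sigma^0_2$ notions, $\Rand(\cC)$ is arithmetical and $\Det(\cC)$ is not.
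We now show that, for the usual ones, an ordinal rank accounts for the whole
difference.

\begin{definition}[Convex notion]
A notion is \emph{convex} if there are sets $W_0,W_1,\dots$ of \emph{weights}
$w:\NN\to[0,\infty)$ such that
\[
\cC=\bigcup_jK_j,\qquad
K_j=\Bigl\{t\in\cT\ \Big|\ \sum_nw(n)\,t(n)\le1\text{ for all }w\in W_j\Bigr\}.
\]
\end{definition}

Each $K_j$ is closed and downward closed. For a finite $a$-th moment, let $W_j$
consist of the single weight $(n+1)^{a-1}/(j+1)$. For exponential tails, use
$2^{n/(j+1)}/(j+1)$. For $O(n^{-a})$, let $W_j$ contain, for each $m$, the
weight that equals $(m+1)^a/(j+1)$ at $m$ and $0$ elsewhere. Fix a convex notion
for the rule and its two theorems.

We apply the following definitions to programs and to state graphs obtained from
them by redirecting edges. Write $t_{\sigma,f}$ for the tail from a state
$\sigma$. A \emph{$w$-supermartingale} is a function $h$ from pairs of a state
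and a time to $[0,\infty]$ such that, at every nonterminal state $\tau$,
\[
h(\tau,n)\ \ge\ w(n)+
\begin{cases}
\max_{\tau\to\tau'}h(\tau',n+1)&\text{if $\tau$ is controlled,}\\
\mathbb E_{\tau\to\tau'}\,h(\tau',n+1)&\text{if $\tau$ is probabilistic.}
\end{cases}
\]
A state $\sigma$ is \emph{certified} if there are $j$ and $c<\infty$ such that
each $w\in W_j$ has a $w$-supermartingale with $h(\sigma,0)\le c$. For constant
weights, the next lemma is the familiar characterization of $\BAST$ by ranking
supermartingales~\cite{FC19,ADY20}, together with a folklore mixing argument.

\begin{lemma}
\label{lem:cert}
The following are equivalent: (a) $\sigma$ is certified; (b) there are $j$ and
$p\in(0,1]$ with $p\,t_{\sigma,f}\in K_j$ for all deterministic $f$; (c)
$t_{\sigma,\mu}\in\cC$ for all randomized $\mu$. Moreover, successors of
certified states are certified.
\end{lemma}
\begin{proof}
The function $h(\tau,n)=\sup_f\sum_iw(n+i)\,t_{\tau,f}(i)$ satisfies the
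supermartingale conditions with equality. Every $w$-supermartingale dominates
its partial sums, by induction on their length. So $h$ is the least
$w$-supermartingale, and (a) is equivalent to (b). Integration and (N2) show
that (b) implies (c). If (b) fails, choose $f_j$ with
$2^{-j-1}t_{\sigma,f_j}\notin K_j$. The tail under the mixture
$\sum_j2^{-j-1}f_j$ lies in no $K_j$, so (c) fails.

Finally, let an edge from $\sigma$ to $\sigma'$ have probability $p$, where
$p=1$ if $\sigma$ is controlled. Each scheduler $\mu'$ from $\sigma'$ extends to
a scheduler $\mu$ from $\sigma$ with $p\,t_{\sigma',\mu'}\le t_{\sigma,\mu}$. So
(c) passes from $\sigma$ to $\sigma'$.
\end{proof}

Let $\Sigma$ be the set of states reachable from the initial state $\sigma_0$ of
$P$, and let $\rho$ map $\Sigma$ to ordinals. An edge is a \emph{cut} if it
lowers $\rho$ and its source is either controlled or has both of its edges
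lowering $\rho$. Let $P^\rho$ be obtained by redirecting all cuts to a terminal
state.

\begin{definition}[Proof rule]
\label{def:rule}
The map $\rho$ is a \emph{rank} for $P$ if:
\begin{itemize}
\item[(R1)] $\rho$ does not increase along any edge;
\item[(R2)] if one edge of a probabilistic state preserves $\rho$, then the
other edge leads to a state of rank $0$;
\item[(R3)] every state of $\Sigma$ is certified in $P^\rho$.
\end{itemize}
\end{definition}

The rule of~\cite{MS24} for $\PAST$ is sound for programs in Knievel form, whose
execution trees have a single main branch. Condition (R2) asks for such a branch
only within each positive rank. Arbitrary computations of rank $0$ may leave
that branch, and (R3) charges for their runtime.

\subsection{Soundness}

\begin{theorem}
\label{thm:sound}
Let $\cC$ be convex. If $P$ has a rank, then $P\in\Det(\cC)$.
\end{theorem}
\begin{proof}
We show by induction on $\alpha=\rho(\sigma)$ that $t_{\sigma,f}\in\cC$ for all
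$f$. Let $s$ be the tail of $P^\rho$ from $\sigma$ under $f$. It is in $\cC$ by
(R3) and Lemma~\ref{lem:cert}. If $\alpha=0$, no cut is reachable, and
$t_{\sigma,f}=s$.

Let $\alpha>0$. By (R1) and (R2), the nodes of rank $\alpha$ in the execution
tree form a path from the root. If a node has a child on this path, then any
other child has rank $0$. Neither edge is a cut, and there are no cuts below a
node of rank $0$. So $t_{\sigma,f}=s$ if the path is infinite.

Otherwise the path ends at some depth $m$. Every execution that takes a cut
passes through one of the at most two children of its last node. These have
lower rank, so their tails $s_1,s_2$ are in $\cC$, where a missing child has
tail $0$. For large $n$,
\[
t_{\sigma,f}(n)\le s(n)+s_1(n-m-1)+s_2(n-m-1)\le(s+s_1+s_2)(\fl{n/2}).
\]
Two applications of (N2) finish the proof.
\end{proof}

\subsection{Completeness}

\begin{theorem}
\label{thm:complete}
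Let $\cC$ be convex. Every $P\in\Det(\cC)$ has a rank whose values are countable
ordinals.
\end{theorem}
\begin{proof}
Let $D_0$ be the set of states of $\Sigma$ certified in $P$. It contains the
terminal states and is closed under successors. Consider any successor-closed
set $D$ with $D_0\subseteq D\subseteq\Sigma$.
\begin{itemize}
\item A \emph{$D$-cut} is an edge from a state $\sigma\notin D$ into $D$, where
$\sigma$ is controlled or has both edges leading into $D$. Let $P^D$ be obtained
by redirecting all $D$-cuts to a terminal state.
\item A \emph{$D$-fork} is a probabilistic state with one edge that ends outside
$D$ and whose other edge ends outside $D_0$.
\item A state $\sigma\notin D$ is \emph{$D$-good} if no $D$-fork is reachable
from it and it is certified in $P^D$.
\end{itemize}
Let $D^+$ be $D$ together with the $D$-good states. By Lemma~\ref{lem:cert}, a
successor of a $D$-good state is in $D$ or is $D$-good. So $D^+$ is closed under
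successors. For $\alpha>0$, put $D_\alpha=(\bigcup_{\beta<\alpha}D_\beta)^+$.
This sequence stabilizes at a countable ordinal, with value $D_\infty$.

Suppose that $D_\infty=\Sigma$, and let $\rho(\sigma)$ be the least $\alpha$
with $\sigma\in D_\alpha$. Closure under successors gives (R1). Conditions (R2)
and (R3) are immediate at rank $0$. A state $\sigma$ of rank $\alpha>0$ is
$D$-good for $D=\bigcup_{\beta<\alpha}D_\beta$. It is not a $D$-fork, which
gives (R2). At states of rank $\alpha$, the cuts are exactly the $D$-cuts. All
other edges that leave rank $\alpha$ enter $D_0$, where there are no cuts of
either kind. So $P^\rho$ and $P^D$ coincide from $\sigma$, which gives (R3).

Now suppose that $D=D_\infty\ne\Sigma$. Then $\sigma_0\notin D$, and no state is
$D$-good. We construct a scheduler $f$ whose tail lies in no $K_j$. This
contradicts $P\in\Det(\cC)$.

We maintain a node $v$ of the execution tree whose state is outside $D$. The
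scheduler is already specified along the path to $v$, and unspecified at $v$ and
below. Initially $v$ is the root. Stage $j$ ensures that every completion of $f$
has its tail outside $K_j$. We use one observation: if a node has probability
$p$ and the tail from it is at least $s$, then the tail from the root is at
least $p\,s$. Since the state of $v$ is not $D$-good, there are two cases.

\emph{Case 1: a $D$-fork is reachable from $v$.} Specify $f$ along a path to it.
One child $v'$ of the fork is outside $D$. The other child $v''$ is outside
$D_0$ and has some probability $p>0$. By Lemma~\ref{lem:cert}, some scheduler
from $v''$ has a tail $s$ with $p\,s\notin K_j$. Use that scheduler from $v''$,
and let $v'$ be the new $v$.

\emph{Case 2: no $D$-fork is reachable, and the state of $v$ is not certified in
$P^D$.} Let $p$ be the probability of $v$. Some scheduler $f'$ from $v$ has a
tail $s$ in $P^D$ with $p\,s\notin K_j$. Since $K_j$ is closed,
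$p\,s|_N\notin K_j$ for some $N$. Under $f'$, the nodes outside $D$ form a path
from $v$, because there are no forks. Let $v'$ be its node at distance $N$, or
its last node if the path is shorter. Follow $f'$ from $v$, except at $v'$ and
below, and let $v'$ be the new $v$.

Every completion then has a tail of at least $s|_N$ from the old $v$. Indeed,
executions that miss $v'$ leave the path earlier and enter $D_0$ without a cut,
so they have the same length in $P$ as in $P^D$. Executions through $v'$ are
still running there, since terminal states lie in $D$. Either $v'$ is at
distance $N$, or in $P^D$ under $f'$ they stop at the very next step. This
completes stage $j$.

After all stages, fill in the remaining values of $f$ arbitrarily. Its tail is
outside $\bigcup_jK_j=\cC$.
\end{proof}

For an intersection of convex notions, such as ``all moments finite'', one
applies the rule to each conjunct.

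\subsection{Ordinals Are Necessary}

The lower bounds limit every possible rule, not only this one. Call a proof rule
\emph{arithmetical} if a proof for $P$ consists of a well-order $\prec$ on a
subset of $\NN$ and an arbitrary certificate $\gamma\in\NN^\NN$, and the
premises form an arithmetical predicate of $(P,\prec,\gamma)$. A certificate can
encode countably many invariants, real-valued supermartingales, and maps into
the well-order. None of them needs to be computable.

\begin{corollary}
Let $S=\Det(\cC)$ for a $\Pi^0_3$ notion $\cC\ne\cT_0$, or let $S=\Rand(\cC)$
for a $\Pi^0_3$ notion with a real-time threshold. For every sound and complete
arithmetical rule for $S$ and every $\alpha<\CK$, some program in $S$ has no
proof whose well-order has type at most $\alpha$.
\end{corollary}
\begin{proof}
Otherwise, $P\in S$ iff there exist a linear order $\prec$, an embedding of it
into a fixed computable copy of $\alpha$, and a certificate satisfying the
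premises. Then $S$ is $\Sigma^1_1$, which is impossible for a $\Pi^1_1$-hard
set.
\end{proof}

In particular, no arithmetical rule that uses only real-valued certificates is
sound and complete for the tail bound $o(1/n)$, under either kind of scheduler.

\section{Related Work}
\label{sec:related}

\subsubsection*{Complexity of Termination}
The $\Pi^1_1$-completeness of termination under countable nondeterminism and
under fairness is classical~\cite{AP86,Harel86}. Kaminski, Katoen and
Matheja~\cite{KKM19} located almost-sure termination, finite expected runtime,
and questions about variances in the arithmetical hierarchy, for programs
without nondeterminism. Their reductions compensate for small probabilities by
waiting, which they call cheering.

The closest work is that of Majumdar and Sathiyanarayana~\cite{MS24}. Our
reductions keep their design: the scheduler searches a tree, and every coin
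either continues or stops the program. Individual entries in the deterministic
column of Table~\ref{tab:main} can be obtained by adapting their reduction. What
we add is that no notion other than $\AST$ escapes it, in the sense of
Theorem~\ref{thm:det}, and the exact criterion for randomized schedulers. We
know of no earlier classification of either kind.

\subsubsection*{Proof Rules}
Ranking supermartingales go back to Bournez and Garnier~\cite{BG05} in this
setting, and are complete for $\BAST$~\cite{FC19,ADY20}. The latter paper also
separates $\PAST$ from $\BAST$ for finitely branching systems. Supermartingales
have been used for concentration bounds~\cite{CFNH16} and higher
moments~\cite{KUH19}. Complete rules without transfinite ordinals are known for
$\AST$~\cite{MS25} and for almost-sure $\omega$-regular properties of countable
Markov chains~\cite{AGIR26}. The combination of an ordinal rank with
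supermartingales comes from~\cite{MS24}. So does the plan of our completeness
proof, which assigns ranks by transfinite iteration and builds a bad scheduler
from the unranked states.

\subsubsection*{Descriptive Set Theory}
Our tools are classical. Lemma~\ref{lem:blocks} is an effective form of the
theorem of Jalali-Naini and Talagrand~\cite{JN76,Talagrand80}. Dominating an
object by two generic ones is the idea behind Pettis's theorem;
see~\cite{Kechris95}. Theorem~\ref{thm:det} parallels the dichotomy of Kechris,
Louveau and Woodin~\cite{KLW87}, which builds on work of Hurewicz: a coanalytic
$\sigma$-ideal of compact sets is either $G_\delta$ or complete coanalytic.
Thresholds play a role similar to that of the space $c_0$ in the descriptive
theory of Banach spaces, where one likewise asks whether a pointwise closure
consists of null sequences~\cite{Kurka}.

\section{Conclusions}
\label{sec:conclusion}

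We have determined which Borel notions of termination become $\Pi^1_1$-complete,
relative to a suitable oracle, in the presence of bounded nondeterminism. Under
deterministic schedulers these are all notions except $\AST$. Under randomized
schedulers they are exactly the notions with a threshold. For the moment
conditions and tail bounds of Table~\ref{tab:main}, no oracle is involved. For
convex notions, an ordinal rank on top of supermartingales gives a sound and
complete rule.

Two questions remain open. Our rule does not cover notions with a threshold, and
we do not know a natural state-based rule for $o(1/n)$. We also do not know
which complexities $\Rand(\cC)$ can have without an oracle when $\cC$ is
$\Pi^0_3$ and has thresholds, but no real-time one.

\end{document}
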